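\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Polynomial-Time Simulation of Random Echo Circuits in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Echo circuits apply a random unitary, a local perturbation, and the inverse
unitary. At intermediate depths they avoid barren plateaus, and the
correlation between their two halves places them outside the simulation
theorems for independent layers. They are therefore natural candidates for
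combining trainability with quantum advantage. We prove that a single echo
does not achieve this combination for typical lattice circuits. For
Haar-random brickwork circuits on qubits, in any fixed dimension and at any
depth, a classical algorithm estimates the cost and its gradients to
inverse-polynomial mean-squared error in polynomial time. The input can be any
state with known Pauli expectation values. In particular, the first-order
out-of-time-order correlator of a two-dimensional random circuit is
classically easy on average, both at infinite temperature and in the all-zero
state. A polynomial-time guarantee was previously known only in one dimension.
The proof shows that interference between two Pauli paths must either spread
or pay a definite information loss. The algorithm removes most of this
interference by random dephasing and restores it by extrapolation.
\end{abstract}

\maketitle

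\section*{Introduction}

A parameterized quantum circuit (PQC) offers an advantage only if its output
is large enough to measure and hard to compute classically. These requirements
tend to conflict. Generic deep circuits exhibit barren plateaus (BPs), where
gradients are exponentially small~\cite{mcclean}, and many known ways of
avoiding BPs also lead to classical simulation~\cite{cerezo}. For circuits of
independent locally scrambling layers, Angrisani \textit{et al.} proved that
observables can be estimated classically on average~\cite{angrisani}.

Li \textit{et al.}~\cite{li} recently separated concentration of the
observable from loss of parameter sensitivity inside the circuit, and asked
whether a PQC can be free of BPs and still have quantum advantage. They
distinguished circuits with independent forward and backward blocks from
echo-type circuits, in which the backward block inverts the forward block.
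Their echo has a BP when the block is a unitary $4$-design. Before the block
becomes a design, the situation is different. The echo cost is then an
out-of-time-order correlator (OTOC), and Mele \textit{et al.} proved that its
variance is at least inverse-polynomial at suitable depths, in every fixed
dimension~\cite{mele}. Since each gate is used more than once,
Ref.~\cite{angrisani} does not apply. OTOCs of two-dimensional random circuits
are also the basis of a recent proposal for verifiable quantum
advantage~\cite{google,king}.

Rigorous classical algorithms for this task have been confined to one
dimension. Ref.~\cite{mele} gave a subexponential algorithm for the
first-order OTOC at infinite temperature. Lewis \textit{et al.} improved this
to polynomial time and announced an extension to the all-zero
input~\cite{lewis}. Liu \textit{et al.} treated the first and second orders in
one dimension, assuming that long interference ``bubbles'' are suppressed, and
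left higher dimensions open~\cite{liu}. The latter two algorithms enumerate
the positions of an operator front. In higher dimensions the front has
superpolynomially many shapes. Monte Carlo methods with local interference
corrections perform well numerically~\cite{google,suchsland}, but have no
proven error bound.

In this work, we give a polynomial-time algorithm for a single echo in every
fixed dimension, with no unproven assumption. The main step is an
information-loss principle for correlated layers. We expand the cost in pairs
of Pauli paths and show that a disagreement between the two paths either
spreads ballistically or reduces a weighted norm. It follows that the
interference contributing to the cost occupies regions of logarithmically
small exposed surface, in a sense made precise below.

Several tools are borrowed. Averages over Haar gates follow the Pauli Markov
chain of Refs.~\cite{nahum,keyserlingk}. Monotonicity of our weighted norm is
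an instance of Lieb concavity~\cite{lieb}. The coarse-graining uses block and
contour arguments from oriented percolation~\cite{toom,durrett}. The algorithm
combines simulation below a percolation threshold~\cite{aharonov} with noise
extrapolation~\cite{temme,libenjamin}.

\section*{Background}

An echo circuit on $n$ qubits has the form $W=U^\dagger wU$, where $w$ is a
local unitary such as a rotation $e^{-i\theta G}$. For an input state $\rho_0$
and a local observable $M$, the cost is
\begin{equation}
C(U)=\Tr[\rho_0W^\dagger MW].
\label{eq:cost}
\end{equation}
Let $w$ be a Pauli operator and let $M$ be a single-qubit $Z$. The choice
$\rho_0=|0^n\rangle\langle0^n|$ gives $C=\langle0^n|(WM)^2|0^n\rangle$, which
is the $\mathrm{OTOC}^{(1)}$ problem of Ref.~\cite{king}. The choice
$\rho_0=2^{-n}(I+M)$ gives the infinite-temperature correlator
$2^{-n}\Tr[(WM)^2]$.

The ensemble mean of $C$ is easy to estimate. In the absence of a BP, however,
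the mean does not approximate individual circuits to every inverse-polynomial
accuracy. Our task is to estimate $C(U)$ for the given $U$.

\section*{Setup}

The qubits occupy the lattice $\{1,\dots,\ell\}^D$, so $n=\ell^D$. Distances
are measured in the maximum norm, and balls are intersected with the lattice.

\begin{definition}[Brickwork ensemble]
A layer is specified by a direction and a parity. It applies independent
Haar-random two-qubit gates to all edges in that direction whose lower
coordinate has that parity. A circuit of depth $d$ cycles through the $2D$
types of layer in a fixed order. Any $2D$ consecutive layers form a
\emph{period}.
\end{definition}

For $D=2$ this is the ensemble of Ref.~\cite{king}. We assume that $w$ and $M$
each act on at most $b$ qubits, at arbitrary positions, and that $\|M\|\le1$.

\begin{theorem}[Classical simulation of echo circuits]\label{thm:main}
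Fix $D$ and $b$. There is a randomized classical algorithm that, given $U$,
$w$, $M$ and $0<\varepsilon<1$, uses $(nd/\varepsilon)^{O(1)}$ arithmetic
operations and returns $\widehat C$ with
\[
\E\,|\widehat C-C(U)|^2\le\varepsilon^2 .
\]
The expectation is over the brickwork ensemble and the algorithm. The input
state enters only through $\Tr(\rho_0P)$ for $(n/\varepsilon)^{O(1)}$ Pauli
strings $P$ of weight $O(\log(n/\varepsilon))$.
\end{theorem}

By Markov's inequality, any inverse-polynomial error and failure probability
can be reached in polynomial time. The exponent depends only on $D$ and $b$.
Our proof makes it very large, and we do not claim a practical algorithm.

\begin{corollary}[Gradients]\label{cor:grad}
The same guarantee holds for the derivative of $C$ with respect to a
Pauli-rotation angle in $w$, or an angle attached to a gate of $U$ and shared
with $U^\dagger$.
\end{corollary}

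In particular, at the depths where Ref.~\cite{mele} proves inverse-polynomial
variance, the algorithm resolves the fluctuations between circuits to any
inverse-polynomial fraction of their standard deviation.

\section*{Information Loss in Correlated Layers}

Pauli strings form an orthonormal basis for the inner product
$\langle A|B\rangle=2^{-n}\Tr(A^\dagger B)$. We first study quantities
\[
f=\langle W|O|W\rangle ,
\]
where $O$ is a matrix indexed by Pauli strings. For example, the map
$O:A\mapsto MAP$ has norm at most one and gives $f=2^{-n}\Tr(PW^\dagger MW)$.
The cost~\eqref{eq:cost} will be reduced to polynomially many such terms.

Write $U=U_1\cdots U_d$, $W_0=w$ and $W_t=U_t^\dagger W_{t-1}U_t$. Layers are
thus numbered outward from $w$, and each acts on $|W_{t-1}\rangle$ by a real
orthogonal matrix. We assume $d\ge2D$, so that every qubit meets a gate.
Expanding the bra and the ket expresses $f$ as a sum over two Pauli paths
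$(P_0,\dots,P_d)$ and $(Q_0,\dots,Q_d)$. A \emph{wire} is a pair $(i,t)$ of a
site and a time $0\le t\le d$. It is \emph{split} if $P_t$ and $Q_t$ differ at
$i$. Let $f_S$ collect the terms whose set of split wires is $S$, so that
$f=\sum_Sf_S$.

Inserting a uniformly random Pauli gate into $U$ on a wire multiplies each
term by a sign character, which is trivial exactly when that wire is not
split. Averaging over the insertion, which we call \emph{dephasing} the wire,
therefore deletes all $f_S$ with the wire in $S$. The insertions can also be
absorbed into adjacent Haar gates. Orthogonality of characters then gives
\begin{equation}
\E\,\overline{f_S}f_{S'}=0\qquad(S\ne S').
\label{eq:orth}
\end{equation}

We bound $\E|f_S|^2$ by evolving $O$ from layer $d$ down to layer $1$. A gate
$g$ acts on a matrix $X$ by orthogonal conjugation, denoted $\sU_gX$. Call two
strings $g$-equivalent if they agree outside the sites of $g$ and, on those
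sites, are both the identity or both different from it. Each class has $1$ or
$15$ elements.

Gates may be processed in any order that respects their order on each site.
Let $\cG$ be the set of gates not yet processed. Define a weight $\sigma_\cG$
by starting from
\[
\sigma_\emptyset(P)=\one[\supp P\subseteq\supp w]+4^{-n}
\]
and averaging over the $g$-classes for each $g\in\cG$, from the lowest layer
upward. We represent $X$ by the vector
\[
v(P,Q)=[\sigma_\cG(P)\sigma_\cG(Q)]^{1/4}X(P,Q).
\]
Processing $g$ maps $v$ to $\sR_g\sU_gv$. Here $\sR_g$ is multiplication by
$\sqrt{q(P)q(Q)}$, with $q=(\sigma_{\cG\setminus g}/\sigma_\cG)^{1/2}$. The
function $q^2$ has mean one on every class, and a Haar gate makes each of $P$
and $Q$ uniform in its class. Hence
\begin{equation}
\|v\|^2-\E\|\sR_g\sU_gv\|^2
=\frac12\sum_{P,Q}\E|(\sU_gv)(P,Q)|^2\,[q(P)-q(Q)]^2\ \ge0 .
\label{eq:loss}
\end{equation}
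We call this quantity the \emph{information loss} at $g$.

By Eq.~\eqref{eq:loss}, the map
$\omega\mapsto\E\,\sR_g\sU_g\,\omega\,\sU_g^\dagger\sR_g$ is a
trace-nonincreasing quantum operation. The \emph{pair process} starts from the
normalized vector representing $O$, applies these operations, and measures on
every wire whether it is split. Missing trace is the probability that the
process is \emph{lost}. This process is used only in the analysis.

Let $\mu(S)$ be the probability of surviving with record $S$. The weights
telescope, so $\mu(S)$ does not depend on the processing order, even if the
order is chosen adaptively. The initial squared norm is at most
$\|O\|^2\sum_P\sigma_\emptyset(P)$. Also, $\sigma_\emptyset\ge1$ on all
strings in the unit vector $|w\rangle$. Cauchy--Schwarz gives
\begin{equation}
\E|f_S|^2\le(4^b+1)\|O\|^2\mu(S).
\label{eq:mu}
\end{equation}

The \emph{$r$-cone} of a wire $(i,t)$ consists of the gates reachable from it
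by following wires downward through $r$ periods. It lies within distance $2r$
of $i$.

\begin{theorem}[Loss or spreading]\label{thm:loss}
For every $\eta>0$ there is an integer $k$, and for every $r\ge4k$ a constant
$c_r$, with the following property. Let $\ell>2k$ and $t\ge2Dr$. Suppose the
pair process has found $(i,t)$ split and next processes its $r$-cone. Fix a
site $y$ within distance $r/4$ of $i$. Conditionally on the past, let $\Delta$
be the probability of being lost in the cone. Let $\varphi$ be the probability
of surviving with no split wire at time $t-2Dr$ within distance $k$ of $y$.
Then
\[
\varphi\le\eta+c_r\Delta .
\]
The constants do not depend on $n$, $d$ or the weights.
\end{theorem}

At time zero only wires in $\supp w$ can be split. A contributing pair of
paths must therefore stop every other disagreement from spreading. We expect
the price to scale with the surface of the disagreement rather than its
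volume, and we use the following notion of surface.

Fix constants $L$ and $T$. Cut each axis into intervals with lengths in
$[L,2L)$, and index the resulting boxes by points $x$ of a coarse lattice. A
\emph{cell} is a pair $(x,\tau)$ with level $0\le\tau\le\lfloor d/T\rfloor$.
Its \emph{region} consists of the wires $(i,t)$ with $\lfloor t/T\rfloor=\tau$
and $i$ within distance $L/30$ of box $x$. Let $\widehat S$ be the set of cells
whose regions meet $S$. For a set $B$ of coarse points, let $\cN(B)$ be the set
of coarse points within distance one of $B$.

\begin{definition}[Backbone and exposure]
Declare each cell \emph{closed} independently with probability $a$. For a set
$A$ of cells with levels $A_\tau$, let $B_{-1}$ be the whole coarse lattice and
put
\[
B_\tau=\{x\in\cN(B_{\tau-1}):x\notin A_\tau,\ (x,\tau)\text{ is not closed}\}.
\]
This is the \emph{backbone avoiding $A$}. For $A=\emptyset$ it is the
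\emph{free backbone}. The \emph{exposure} of $A$ is the random integer
\[
h(A)=\sum_{\tau\ge0}|A_\tau\cap\cN(B_{\tau-1})| .
\]
\end{definition}

Exposure counts the cells of $A$ that the backbone touches. Cells deep inside
$A$ are not counted. We write $\E_a$ and $\Pr_a$ for the average and
probability over closed cells.

\begin{theorem}[Bounded exposure]\label{thm:exposure}
For every $0<a<1$ there are constants $L$, $T$, $c$ and $\lambda>1$, depending
only on $a$, $D$ and $b$, such that for all $\ell\ge L$ and all depths,
\[
\sum_S\E_a\big[\lambda^{h(\widehat S)}\big]\;\E|f_S|^2\le c\,\|O\|^2 .
\]
\end{theorem}

The proofs of Theorems~\ref{thm:loss} and~\ref{thm:exposure} are given in
Methods.

\section*{Classical Algorithm}

Fix a small constant $a$ and a number $0\le z\le a$. Consider the following
experiment on the given circuit.
\begin{enumerate}
\item Sample the closed cells and construct the free backbone. Call $(x,\tau)$
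\emph{eligible} if $x\in\cN(B_{\tau-1})$. An eligible closed cell is a
\emph{defect}.
\item Dephase the region of every backbone cell. Dephase the region of each
defect independently with probability $1-z/a$.
\item Evolve $|w\rangle$ with the actual gates, measuring the Pauli label on
every dephased wire. Return the expectation of $O$ in the final normalized
vector.
\end{enumerate}
For small $a$, the remaining wires form components of logarithmic width with
high probability. The last step then takes polynomial time for a product
matrix $O$. The operator front is sampled, so its shapes need not be
enumerated.

A term $f_S$ survives exactly when every eligible cell of $\widehat S$ is
closed and is not selected for dephasing. Each such cell meets this condition
with probability $z$, and the backbone then avoids it. Revealing the levels in
order shows that the mean output is
\begin{equation}
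\Phi(z)=\sum_S\E_a\big[z^{h(\widehat S)}\big]f_S .
\label{eq:Phi}
\end{equation}
This is a polynomial with $\Phi(1)=f$. Theorem~\ref{thm:exposure} shows that
its effective degree is $O(\log(1/\varepsilon))$. Extrapolation from $[0,a]$ to
$z=1$ costs a constant factor per degree, and hence only a polynomial in
$1/\varepsilon$. Methods gives the details and the reduction for a general
input state.

\section*{Conclusion and Discussion}

We have shown that a single echo on a Haar-random lattice circuit can be
estimated classically in polynomial time, including at the depths where it has
no BP. Correlating the forward and backward blocks preserves a measurable
signal, but gives no superpolynomial advantage for estimating that signal on
typical circuits. This answers the question of Ref.~\cite{li} for the
brickwork version of its echo model. It also settles the average-case
complexity of the $\mathrm{OTOC}^{(1)}$ problem of Ref.~\cite{king}.

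The result concerns random parameters and says nothing about atypical circuits
reached by training. It also leaves open the hardness conjecture of
Ref.~\cite{king} for $\mathrm{OTOC}^{(2)}$. That quantity is quartic in $W$,
whereas our norm controls bounded quadratic forms. Further questions are
whether the argument extends to a fixed entangling gate with random
single-qubit gates, and whether the exponent can be made small enough for
practical use.

\section*{Methods}

\subsection*{Proof of Theorem~\ref{thm:loss}}

A \emph{block} of a gate $g$ is a product of two $g$-classes. Its type records
their sizes, and $\sU_g$ preserves each block. For a vector $v$, put
$\nu(P,Q)=\E|(\sU_gv)(P,Q)|^2$. We use two facts.

(H1) The total of $\nu$ on a block equals the squared norm of $v$ there. Both
marginals of $\nu$ on the block are uniform.

(H2) In a block of type $(15,15)$, let $m$ be the squared norm of the entries
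of $v$ for which $P$ and $Q$ differ on the gate. Consider the commutation graph
and the anticommutation graph on the $15$ nonidentity two-qubit Paulis. For at
least one of these graphs, $\nu\ge c_0m$ on every ordered edge, where $c_0>0$
is absolute.

Both facts use the invariance of $\nu$ under simultaneous Clifford conjugation
of $P$ and $Q$. The Clifford group is transitive on the $15$ Paulis and on the
ordered edges of each graph. This gives (H1). For (H2), the off-diagonal total
of $\nu$ is a positive semidefinite quadratic form in $v$. If it vanishes, then
$\sU_gv$ is diagonal for every $g$, including the identity, so $m=0$. In finite
dimension this form therefore dominates a positive multiple of $m$.

Both graphs are connected and contain a triangle. In each graph, every vertex
has a neighbor that differs from it on both sites. Up to symmetry, take $IX$
and $ZX$ for the vertex $XI$, and $ZZ$ and $ZI$ for the vertex $XX$.

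Number the gates of the cone $1,\dots,N$ in processing order. Let $u_0=v_0$ be
a unit vector supported on pairs that differ at $i$, and put
\[
v_s=\sR_s\sU_sv_{s-1},\qquad u_s=\sU_su_{s-1}.
\]
The first lemma removes the weights at the price of the loss.

\begin{lemma}\label{lem:weights}
$\E\|v_N-u_N\|^2\lesssim1-\E\|v_N\|^2$, where $\lesssim$ hides a constant
depending only on $N$.
\end{lemma}

\begin{proof}
Put $\nu_s(P,Q)=\E|u_s(P,Q)|^2$. Fix a gate $e$ with weight ratio $q$, and let
\[
\mathcal D_e=\sum_{P,Q}\nu_e(P,Q)[q(P)-q(Q)]^2 .
\]
We first prove
\begin{equation}
\E\|(\sR_e-1)u_e\|^2\lesssim\mathcal D_e .
\label{eq:flat}
\end{equation}
Since $e$ is in the cone, there are sites $j_0=i,j_1,\dots,j_{e-1}$ such that
$j_{e-1}$ belongs to gate $e$, and $j_s=j_{s-1}$ unless both belong to gate
$s$. Let $\xi_e(P)=|q(P)-1|$. Recursively, let $\xi_{s-1}(P)$ be the maximum of
$\xi_s$ over the class of $P$ under gate $s$. Define
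\[
\alpha_s=\sum_{P,Q}\nu_s(P,Q)[\xi_s(P)-\xi_s(Q)]^2,\qquad
\beta_s=\sum_{P,Q\text{ differ at }j_s}\nu_s(P,Q)[\xi_s(P)^2+\xi_s(Q)^2].
\]

\emph{First, $\alpha_s\lesssim\mathcal D_e$ for all $s\le e$.} Clearly
$\alpha_e\le\mathcal D_e$. Consider a block of gate $s$, and suppose by
symmetry that $\xi_{s-1}(P)\ge\xi_{s-1}(Q)$ there. By (H1), a row maximizing
$\xi_s$ receives at least $1/15$ of the mass. Throughout that row the
difference of the $\xi_s$ values is at least $\xi_{s-1}(P)-\xi_{s-1}(Q)$. Thus
$\alpha_{s-1}\le15\alpha_s$.

\emph{Second, $\beta_{e-1}\lesssim\mathcal D_e$.} We argue in each block of
gate $e$. Type $(1,1)$ contributes nothing to $\beta_{e-1}$. In type $(15,1)$ we
have $q(Q)=1$, and (H1) gives the claim. Type $(1,15)$ is symmetric. In type
$(15,15)$, (H2) bounds $m[q(P)-q(Q)]^2$ on every ordered edge by a constant
times the contribution of the block to $\mathcal D_e$. The graph is connected
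and not bipartite, so these edges connect all $15$ rows and all $15$ columns.
The same bound therefore holds for the difference of any two of the $30$ values
of $q$. Since $q^2$ has mean one, the number $1$ lies between the smallest and
largest of them. This proves the claim.

\emph{Third, $\beta_{s-1}\lesssim\beta_s+\alpha_{s-1}$ for $1\le s<e$.} If gate
$s$ does not touch $j_{s-1}$, apply (H1) to a maximizing row and a maximizing
column. Suppose that it does. In type $(15,15)$, (H2) pairs the maximizing row
with a column that differs from it at $j_s$, with mass at least $c_0m$. The
same holds for the maximizing column. In type $(15,1)$, a fraction $12/15$ of
the mass differs at $j_s$ after the gate, and $\xi_s(Q)=\xi_{s-1}(Q)$. This
controls the term $\xi_{s-1}(Q)^2$. The other term is controlled by
\[
\xi_{s-1}(P)^2\le2\xi_{s-1}(Q)^2+2[\xi_{s-1}(P)-\xi_{s-1}(Q)]^2 .
\]
Type $(1,15)$ is symmetric, and type $(1,1)$ contributes nothing.

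Together these statements give $\beta_0\lesssim\mathcal D_e$. Since
$|\sqrt{q(P)q(Q)}-1|\le\max\{\xi_e(P),\xi_e(Q)\}$, conservation of block masses
gives
\[
\E\|(\sR_e-1)u_e\|^2
\le\sum\nu_e\,[\xi_e(P)^2+\xi_e(Q)^2]
\le\sum\nu_0\,[\xi_0(P)^2+\xi_0(Q)^2]=\beta_0 .
\]
This proves Eq.~\eqref{eq:flat}.

Now put $\delta_e^2=\E\|v_e-u_e\|^2$ and
$\Delta_e=\E\|v_{e-1}\|^2-\E\|v_e\|^2$. The loss~\eqref{eq:loss} is a quadratic
form between $0$ and $\|v\|^2$, so
$\sqrt{\mathcal D_e/2}\le\sqrt{\Delta_e}+\delta_{e-1}$. Moreover,
\[
v_e-u_e=\sR_e\sU_e(v_{e-1}-u_{e-1})+(\sR_e-1)u_e .
\]
Hence $\delta_e\lesssim\delta_{e-1}+\sqrt{\Delta_e}$. Iterating from
$\delta_0=0$ proves the lemma.
\end{proof}

For a set $J$ of sites, let $\sE_J$ project onto the pairs that agree on $J$.
The second lemma shows that, without weights, disagreement spreads.

\begin{lemma}\label{lem:spread}
For every $\eta>0$ there is $k$ such that, under the hypotheses of
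Theorem~\ref{thm:loss}, the ball $J$ of radius $k$ about $y$ satisfies
$\E\|\sE_Ju_N\|^2\le\eta/2$.
\end{lemma}

\begin{proof}
Let $u'$ be the vector after the first $r-1$ periods of the cone. Let $J'$ be a
ball of radius $k'\ge1$ whose center $y'$ is within distance $r/2$ of $i$.

\emph{One string.} Squared Pauli amplitudes evolve on average by the Markov
chain that replaces a string by a uniform member of its class. Start from a
string that is not the identity at $i$, and follow one nonidentity site. At
each gate move to the output nearer to $y'$ if it is not the identity, which
has probability $4/5$. Otherwise move to the other output.

Fix a direction. Let $Y$ be the distance in that coordinate from $y'$ to the
midpoint of the next edge in this direction that the tracked site will meet.
For an idle boundary site use a fictitious edge pointing outward. Parities
alternate, so each layer in this direction replaces $Y$ by
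$\max\{Y-1,1/2\}$ with probability at least $4/5$, and by $Y+1$ otherwise. Thus
$\E\,2^{Y_{\rm new}}\le\frac45\,2^Y+1$. After $r-1$ periods,
\[
\E\,2^Y\le(4/5)^{2r-2}\,2^{(r+1)/2}+5\le8 .
\]
The string is therefore the identity on $J'$ with probability at most
$\eta'=8D\,2^{-k'}$.

\emph{Two strings.} Identify $u$ with the operator $\sum u(P,Q)\,P\otimes Q$ on
two copies of the system. Gates act by simultaneous conjugation of both
copies. Let $\Pi_{J'}$ project onto the vectors invariant under all unitaries
on $J'$. By Schur--Weyl duality, their factor on $J'$ is spanned by the
identity and the swap. These two normalized operators have overlap at most
$1/2$. If $\Pi^I_{J'}$ and $\Pi^F_{J'}$ are the corresponding projectors, then
\[
\Pi_{J'}\le2(\Pi^I_{J'}+\Pi^F_{J'}).
\]
The single-site identity and swap are combinations of terms $P\otimes P$. Hence
$\Pi^I_{\{i\}}u_0=\Pi^F_{\{i\}}u_0=0$.

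The first equality writes $u_0$ as an orthogonal sum of two vectors, one with
the left string nontrivial at $i$ and one with the right string nontrivial at
$i$. For each vector, bound $\Pi^I_{J'}$ by the projector requiring only that
string to be the identity on $J'$. The gates on the other copy then cancel,
and the averaged projector is diagonal, with entries given by the one-string
chain. We obtain $\E\|\Pi^I_{J'}u'\|^2\le2\eta'$.

Multiplication by the global swap is an isometry that commutes with the
evolution and exchanges $\Pi^I$ with $\Pi^F$. So the same bound holds for
$\Pi^F_{J'}$, and
\begin{equation}
\E\|\Pi_{J'}u'\|^2\le8\eta' .
\label{eq:invariant}
\end{equation}

\emph{The last period.} Let $\sU$ be the evolution under the last period of the
cone. It includes a gate on every edge of any $J'\subseteq J$. The operator
$\mathsf K_{J'}=\E\,\sU^\dagger\sE_{J'}\sU$ lies between $0$ and $1$ and acts
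within distance two of $J'$.

Suppose $\mathsf K_{J'}u=u$. Then $\sU u$ is in the range of $\sE_{J'}$ for all
values of the gates. Set every gate to the identity except one gate $g$ inside
$J'$. Then $\sU_gu$ is diagonal on that pair for all $g$. Its mixed blocks
vanish. Each $(15,15)$ block varies continuously among the finitely many
diagonal matrices with a given spectrum, so it is constant. Thus $u$ is
invariant under the gates on all edges of $J'$. These generate all unitaries
on $J'$, so $\Pi_{J'}u=u$. Only finitely many local geometries occur, and
therefore
\[
\mathsf K_{J'}\le1-c_1(1-\Pi_{J'}),\qquad c_1=c_1(k',D)>0 .
\]

Take balls $J_1,\dots,J_p\subseteq J$ of radius $k'$ at mutual distances greater
than four. Their light cones in the last period are disjoint, so
\[
\E\,\sU^\dagger\sE_J\sU\le\prod_{j=1}^p\mathsf K_{J_j}
\le(1-c_1)^{p/2}+\frac2p\sum_{j=1}^p\Pi_{J_j}.
\]
By Eq.~\eqref{eq:invariant},
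$\E\|\sE_Ju_N\|^2\le(1-c_1)^{p/2}+16\eta'$. Choose $k'$ so that
$16\eta'\le\eta/4$, and then $p$ so that $(1-c_1)^{p/2}\le\eta/4$. Finally
choose $k$ so that the $p$ balls fit inside $J$. Their centers are within
$r/4+k\le r/2$ of $i$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
After a Haar average, the state commutes with the split projectors on the two
sites of the gate. These projectors also commute with every $\sR_g$. Measuring
the intermediate wires and ignoring the results therefore has no effect. For a
pure conditional state, the two lemmas give
\[
\varphi=\E\|\sE_Jv_N\|^2
\le2\E\|\sE_Ju_N\|^2+2\E\|v_N-u_N\|^2\le\eta+c_r\Delta .
\]
The mixed case follows by linearity.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exposure}}

\begin{proof}
We choose $\eta$ below, depending only on $a$ and $D$. With $k$ from
Theorem~\ref{thm:loss}, set
\[
r=8k,\qquad\varrho=7r,\qquad R=12\varrho,\qquad L=60\varrho,\qquad
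T=(2D)^2(R+7000r).
\]

\emph{Checkpoints.} An offset $o$ consists of a time $t_0\in\{0,\dots,T-1\}$ and
one fraction $\vartheta\in\{0,\frac1{2L},\dots,1-\frac1{2L}\}$ for each axis. In
an interval of length $m$ starting at $s$, mark $s+\lfloor\vartheta m\rfloor$.
This defines an \emph{anchor} in each box. Consecutive anchors along an axis
are between $L-1$ and $2L$ apart, and every site is an anchor for some offset.

Call $x$ \emph{active} at a given time if a wire at that time within distance
$2\varrho$ of its anchor is split. Let $A^o_\tau$ be the set of points active
at time $t_0+\tau T$, taken to be empty if this time exceeds $d$. Then
$\widehat S=\bigcup_oA^o$. For fixed closed cells, the backbone shrinks when the
set it avoids grows. Hence
\begin{equation}
h(\widehat S)\le\sum_oh(A^o).
\label{eq:offsets}
\end{equation}
The number of offsets is constant. We fix one and write $A=A^o$.

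\emph{Trials in disjoint cones.} Divide the evolution from level $\tau$ to level
$\tau-1$ into $2D$ rounds, one for each positive or negative coordinate vector
$\mathbf e$. A round tries to pass activity from each active $x$ to both $x$ and
$x+\mathbf e$. The second target is omitted if it lies outside the lattice.

The first stage of a round lasts $R$ periods. For each active $x$, choose one
split wire within $2\varrho$ of its anchor. A \emph{trial} processes its
$R$-cone. The trial succeeds if it produces split wires within distance $k$ of
two markers, one at the anchor and one displaced from it by $\varrho\mathbf e$.
Both markers are within $3\varrho=R/4$ of the source. The cones lie within
$26\varrho$ of their anchors, so they are disjoint.

There follow $7000$ stages of $r$ periods. The first marker stays in place.
The second moves along the axis by at most $k$ per stage, and stops at distance
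$\varrho$ before the next anchor. This is possible because $7000k>2L$. In each
stage, a trial follows the $r$-cone of a split wire within $k$ of a marker. It
succeeds if it produces a split wire within $k$ of the new position. After a
failure that marker is abandoned. Markers stay at least $\varrho$ apart, and
each cone lies within $3r$ of its marker. These cones are also disjoint.

In every stage we first process the gates outside the chosen cones, and then
the cones one at a time. This is a valid order, because a cone contains all
descendants of its gates within the stage. Theorem~\ref{thm:loss} shows that,
conditionally on the past, each trial satisfies
\begin{equation}
\varphi\le\eta_1+c_2\Delta,\qquad\eta_1=2\eta,
\label{eq:trial}
\end{equation}
where $\varphi$ is its probability of surviving and failing.

Each $x$ carries at most $28002D$ trial labels between two levels. Let $F$ be
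the set of points within distance one of a point with a failed trial. The
construction gives
\begin{equation}
A_{\tau-1}\supseteq\cN(A_\tau\setminus F).
\label{eq:growth}
\end{equation}
Let $\Pr_*$ and $\E_*$ refer to a comparison model in which all labels fail
independently with probability $\eta_1$. Any set $Z$ of coarse points contains
at least $3^{-D}|Z|$ points at mutual distances at least three. Therefore
\begin{equation}
\Pr\nolimits_*(Z\subseteq F)\le(3^D\cdot28002D\,\eta_1)^{|Z|/3^D}\le(a/2)^{|Z|},
\label{eq:iid}
\end{equation}
where we now fix $\eta$ small enough for the last inequality.

\emph{Absorbing the loss.} The constant $c_2$ may be large, so actual failures
need not be rare. We compensate by taking a small power. Choose $0<\gamma<1$
with $c_2(1-\eta_1^\gamma)\le\eta_1^\gamma-\eta_1$. We claim that, for
$0\le y_0\le y_1$,
\begin{equation}
(1-\Delta-\varphi)y_0^\gamma+\varphi y_1^\gamma
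\le[(1-\eta_1)y_0+\eta_1y_1]^\gamma .
\label{eq:power}
\end{equation}
The right side is at least $(1-\eta_1)y_0^\gamma+\eta_1y_1^\gamma$, which
settles the case $\varphi\le\eta_1$. It is also at least
$\eta_1^\gamma y_1^\gamma$. In the remaining case, Eq.~\eqref{eq:trial} and
$\varphi\le1-\Delta$ give $\varphi\le(\eta_1+c_2)/(1+c_2)\le\eta_1^\gamma$.
Combine the two lower bounds with weights $1-\chi$ and $\chi$, where
$\chi=(\varphi-\eta_1)/(\eta_1^\gamma-\eta_1)$. The coefficient of $y_1^\gamma$
becomes $\varphi$. The two coefficients sum to $1-\chi(1-\eta_1^\gamma)$, which
is at least $1-\Delta$. This proves Eq.~\eqref{eq:power}.

Let $H$ be any nonnegative increasing function of the set of failed labels
between two levels. Before each trial, average $H$ over the unrevealed labels
using $\E_*$. By Eq.~\eqref{eq:power}, the $\gamma$th power of this average, set
to zero after a loss, is a supermartingale. Declaring unused labels successful
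can only decrease it. Thus
\begin{equation}
\E[H^\gamma;\ \text{survival}\mid\text{past}]\le(\E_*H)^\gamma .
\label{eq:compare}
\end{equation}

\emph{A supermartingale for exposure.} For a set $B$ of coarse points, define
\[
G_\tau(B)=\one[B\cap A_\tau=\emptyset]\;\E_a\big[2^{h_{>\tau}}\big].
\]
Here $h_{>\tau}$ is the exposure accumulated above level $\tau$ by the backbone
avoiding $A$, started from $B_\tau=B$. Let $\Psi_\tau$ be the average of
$G_\tau(B_\tau)$ over the \emph{free} backbone. It depends only on the levels of
$A$ from $\tau$ upward, which the pair process has already revealed. At the
highest level whose time does not exceed $d$, we have $\Psi_\tau\le1$.

Given $B_{\tau-1}=B$, put $Z=A_\tau\cap\cN(B)$. The free backbone misses
$A_\tau$ with probability $a^{|Z|}$. Conditionally on this event, its next level
has the law of the backbone avoiding $A$. Hence
\[
G_{\tau-1}(B)=\one[B\cap A_{\tau-1}=\emptyset]\,(2/a)^{|Z|}\,
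\E_{\rm free}[G_\tau(B_\tau)\mid B_{\tau-1}=B].
\]
By Eq.~\eqref{eq:growth}, the indicator is at most $\one[Z\subseteq F]$. Make
this replacement and average over the free law of $B$. The result is an
increasing function $H\ge\Psi_{\tau-1}$, and Eq.~\eqref{eq:iid} gives
$\E_*H\le\Psi_\tau$. Applying Eq.~\eqref{eq:compare} at each level yields
\[
\sum_S\mu(S)\,\Psi_0^\gamma\le1 .
\]

Every cell at level zero is eligible, so
$\E_a2^{h(A)}=(2/a)^{|A_0|}\Psi_0$. If $f_S$ is not identically zero, its split
wires before time $T$ lie within distance $T$ of $\supp w$. Then $|A_0|$ is
bounded by a constant. Jensen's inequality and Eq.~\eqref{eq:mu} now give
\[
\sum_S\E_a\big[2^{\gamma h(A^o)}\big]\,\E|f_S|^2\le c\,\|O\|^2 .
\]
Let $N_o$ be the number of offsets and put $\lambda=2^{\gamma/N_o}$. By
Eq.~\eqref{eq:offsets} and convexity,
$\lambda^{h(\widehat S)}\le N_o^{-1}\sum_o2^{\gamma h(A^o)}$. The theorem
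follows.
\end{proof}

\subsection*{Simulation of the dephased circuit}

Call two cells adjacent if all their coordinates, including the level, differ
by at most one.

\begin{lemma}\label{lem:components}
There is $a=a(D)\le1/9$ with the following property. Except with probability
$O(nd\,2^{-s})$, every connected component of the complement of the free
backbone has at most $s$ cells on each level.
\end{lemma}

\begin{proof}
Let $K$ be a component with $m$ defects, of which $m_\tau$ are on level $\tau$.
Let $\partial K_\tau$ be the points of $K_\tau$ with a spatial neighbor outside
$K_\tau$. The ineligible points of $K_\tau$ are exactly those of
$K_{\tau-1}\setminus\partial K_{\tau-1}$. Hence
\[
|K_\tau|=|K_{\tau-1}|-|\partial K_{\tau-1}|+m_\tau,\qquad K_{-1}=\emptyset .
\]
It follows that $\max_\tau|K_\tau|\le m$ and $\sum_\tau|\partial K_\tau|\le m$.

Include level $-1$ in the graph, and let $\Sigma$ be the set of cells of $K$
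adjacent to its complement. It contains every defect of $K$. A cell of $\Sigma$
with an outside neighbor on the previous level is a defect. Any other cell of
$\Sigma$ is within distance one of $\partial K_\tau$ on its own level. Thus
$|\Sigma|\le(1+3^D)m$.

The set $\Sigma$ is connected, by the following standard
argument~\cite{timar}. The complement of $K$ is connected, because the backbone
is joined to level $-1$ and every other component touches the backbone. The
edges leaving $K$ therefore form a minimal cut. Suppose these edges could be
divided into two nonempty families with no triangle meeting both. Each family
would meet every triangle an even number of times. Triangles generate the
cycle space of this graph, so each family would itself be a cut, contradicting
minimality. Finally, two cut edges in one triangle have equal or adjacent
endpoints in $K$.

A component with $m$ defects thus yields a connected set of at most $(1+3^D)m$
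cells, at least $m$ of which are closed. The graph has bounded degree. A union
bound gives probability $O(nd)(c_3a)^m$, with $c_3$ depending only on $D$. Take
$a\le1/(2c_3)$ and sum over $m>s$.
\end{proof}

We fix this $a$, and then take $L$, $T$ and $\lambda$ from
Theorem~\ref{thm:exposure}. A measured wire carries a definite Pauli label. In
step 3 of the experiment, the vector therefore factors over groups of sites
joined by unmeasured wires. Each unmeasured wire lies in a cell outside the
backbone, and consecutive wires lie in equal or adjacent cells. The initial
vector joins at most $b$ groups. On the event of Lemma~\ref{lem:components},
each factor has $O(s)$ sites, and a run costs $(nd)^{O(1)}2^{O(s)}$. Otherwise
we return zero.

Suppose $O$ is a tensor product of single-site unitaries. Its expectation is
then a product over the factors and has modulus at most one. Taking
$s=O(\log(nd/\delta))$ and averaging $O(\delta^{-2})$ runs estimates $\Phi(z)$
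with root-mean-square error $\delta$. This takes $(nd/\delta)^{O(1)}$ operations
and holds for every circuit $U$.

\subsection*{Extrapolation}

\begin{lemma}\label{lem:extrap}
Let $a\le1/9$, let $\kappa\ge1$ be an integer, and put $z_j=ja/(2\kappa)$ for
$0\le j\le2\kappa$. There are efficiently computable numbers $\omega_j$ with
$\sum_j|\omega_j|\le(4e/a)^{2\kappa}$ such that $\sum_j\omega_jz_j^h$ equals one
for $0\le h\le\kappa$ and has modulus at most one for every integer $h\ge0$.
\end{lemma}

\begin{proof}
Interpolate a function at the $z_j$ and add the coefficients of degrees
$0,\dots,\kappa$ of the interpolant. This defines the $\omega_j$. The
coefficients of the $j$th Lagrange polynomial have absolute sum at most
$(4\kappa/a)^{2\kappa}/[j!(2\kappa-j)!]$. Summing over $j$ gives the stated
bound.

On $z^h$ the functional equals one for $h\le\kappa$ and zero for
$\kappa<h\le2\kappa$. For $h>2\kappa$, use the Newton form of the interpolant.
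The $i$th divided difference of $z^h$ is at most $\binom hia^{h-i}$. The
coefficient of $z^m$ in $\prod_{j<i}(z-z_j)$ has modulus at most
$\binom ima^{i-m}$. Summing over $i$ and over $m\le\kappa$ gives at most
$3^ha^{h-\kappa}\le(3\sqrt a)^h\le1$.
\end{proof}

By Eqs.~\eqref{eq:orth} and~\eqref{eq:Phi} and Theorem~\ref{thm:exposure},
\[
\E\Big|f-\sum_j\omega_j\Phi(z_j)\Big|^2
\le4\sum_S\Pr\nolimits_a[h(\widehat S)>\kappa]\;\E|f_S|^2
\le4c\,\lambda^{-\kappa}\|O\|^2 .
\]
Take $\kappa=O(\log(2/\varepsilon))$ and estimate each $\Phi(z_j)$ with error
$\delta=\frac\varepsilon2(4e/a)^{-2\kappa}$. Then $1/\delta$ is polynomial in
$1/\varepsilon$. We conclude that, for any product of single-site unitaries
$O$, the quantity $f$ can be estimated with root-mean-square error
$\varepsilon$ in $(nd/\varepsilon)^{O(1)}$ operations.

\subsection*{Reduction for a general input state}

Put $X=W^\dagger MW$ and $x_P=2^{-n}\Tr(PX)$, so that
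$C=\sum_P\Tr(\rho_0P)\,x_P$. Keeping all strings of logarithmic weight would
leave quasi-polynomially many terms. We show that only spatially clustered
strings matter.

\begin{lemma}\label{lem:input}
For every integer $s\ge0$ there is a family $\mathcal P_s$ of strings of weight
$O(s+\log n)$, which can be listed in time $n^{O(1)}2^{O(s)}$, such that for
every $\rho_0$,
\[
\E\Big|\sum_{P\notin\mathcal P_s}\Tr(\rho_0P)\,x_P\Big|^2\le12^be^{-c_4s},
\qquad c_4=c_4(D)>0 .
\]
\end{lemma}

\begin{proof}
Let $V=\supp M$ and $p(P)=\E|x_P|^2$, so that $\sum_Pp(P)\le1$. For
$r=1,2,4,\dots$, partition the lattice into dyadic boxes of side $r$. Call a box
\emph{far} if its distance from $V$ exceeds $10r$. Let $N_r(P)$ be the number
of far boxes meeting $\supp P$, and put
\[
\mathcal P_s=\Big\{P:\sum_rN_r(P)\le s\Big\}.
\]
At each scale only $O(1)$ boxes are not far. For $P\in\mathcal P_s$, these boxes
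and the occupied far boxes form a subtree of the dyadic tree with $s+O(\log n)$
nodes. The number of such subtrees, with Pauli labels on their single-site
boxes, is exponential in that size. This gives the weight bound and the
enumeration.

The law of $X$ is invariant under single-qubit conjugations outside $V$. Write
$P=P_V\otimes P'$. For fixed $P_V$, coefficients with different $P'$ are
orthogonal, and $p(P)$ depends on $P'$ only through its support $J$. The purity
of $\rho_0$ on $J\cup V$ is at most one, so the mean of $\Tr(\rho_0P)^2$ over
these $3^{|J|}$ strings is at most $2^b(2/3)^{|J|}$. This is the concentration
estimate used in Refs.~\cite{angrisani,li}. Cauchy--Schwarz over $P_V$ gives
\begin{equation}
\E\Big|\sum_{P\notin\mathcal P_s}\Tr(\rho_0P)\,x_P\Big|^2
\le12^b\sum_{P\notin\mathcal P_s}(2/3)^{|P|}p(P).
\label{eq:tail}
\end{equation}
We claim that at every scale
\begin{equation}
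\sum_P(2/3)^{|P|}p(P)\,e^{2c_4rN_r(P)}\le1,\qquad2c_4=15^{-D}\log(15/13).
\label{eq:scale}
\end{equation}
If the circuit has fewer than $r$ periods, then $X$ is supported within
distance $4r$ of $V$, and $N_r=0$. Otherwise, let $U'$ consist of those gates in
the first $r$ periods applied to the input that lie outside the light cone of
$V$. These gates can be applied before all the others, and they commute with
$M$. Hence $X=U'^\dagger X'U'$ with $X'$ independent of $U'$. Consequently $p$ is
obtained by running the one-string Markov chain through $U'$ from a measure of
mass at most one. It suffices to consider a fixed initial string $Q$.

Among the sites of $\supp Q$ farther than $8r$ from $V$, choose a maximal set
with mutual distances greater than $4r$. Let $m$ be its size. Every far box
occupied by the final string $P$ is within $6r$ of a chosen site, so
$N_r(P)\le15^Dm$. The chosen sites have disjoint light cones, contained in $U'$
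and disjoint from $V$.

The chain on supports is monotone: at each gate, draw a random nonempty output
set and use it whenever an input is occupied. Thus $|P|$ stochastically
dominates the total weight of $m$ independent chains started from single
sites.

To analyze one such chain, start from a uniformly random Pauli, including the
identity, on a set $J$ consisting of one site. The distribution remains a
mixture of uniform Paulis on sets. At a gate with exactly one site in $J$, the
set gains the other site with probability $4/5$ and loses the first with
probability $1/5$. Other gates leave it unchanged. It follows that
$(3/4)^{|J|}(15/13)^{\#\text{moves}}$ is a martingale. Since $J$ never fills the
lattice, it moves at least once per period until it is empty. After $r$
periods,
\[
\E\big[(3/4)^{|J|};\ J\ne\emptyset\big]\le\tfrac34(13/15)^r .
\]
A uniform Pauli on $J$ has $\E(2/3)^{|P|}=(3/4)^{|J|}$, and the initial Pauli is
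nontrivial with probability $3/4$. A chain started from one occupied site
therefore satisfies $\E(2/3)^{|P|}\le(13/15)^r$. For $Q$ we obtain the bound
$(13/15)^{rm}$, which proves Eq.~\eqref{eq:scale}.

Apply H\"older's inequality to Eq.~\eqref{eq:scale} with exponents $2r$, whose
reciprocals sum to at most one. This gives
\[
\sum_P(2/3)^{|P|}p(P)\,e^{c_4\sum_rN_r(P)}\le1 .
\]
Together with Eq.~\eqref{eq:tail}, it proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:grad}}

\begin{proof}
If $\ell<L$ or $d<2D$, then $W^\dagger MW$ acts on a bounded number of qubits,
and we compute $C$ directly. Otherwise choose $s=O(\log(2/\varepsilon))$ so that
the truncation in Lemma~\ref{lem:input} has root-mean-square error at most
$\varepsilon/2$. Expand $M$ in at most $4^b$ Pauli strings $M'$, with
coefficients of modulus at most one.

For each $P\in\mathcal P_s$, the map $A\mapsto M'AP$ is a product of single-site
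unitaries on the space of Pauli strings. Estimate its expectation in
$|W\rangle$ by dephasing and extrapolation, with root-mean-square error
$\varepsilon/(2\cdot4^b|\mathcal P_s|)$. Sum the estimates with their known
coefficients. The triangle inequality bounds the total error by $\varepsilon$.
Since $|\mathcal P_s|=(n/\varepsilon)^{O(1)}$, the running time is polynomial.

For the corollary, $C$ is a trigonometric polynomial of bounded degree in each
angle, because each gate occurs at most four times in $W^\dagger MW$. Its
derivative is therefore a fixed linear combination of boundedly many shifted
costs. A shift either changes the local unitary $w$ or multiplies one Haar gate
by a fixed unitary. Theorem~\ref{thm:main} applies in both cases.
\end{proof}

\end{document}
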